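# Can One Score Give Everyone Their Own Incentive? Personalization in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects vary across individuals, different people should work on different things, yet they all face the same scoring mechanism. Yan, Gupta and Lipton gave an example in which a proxy resolves this tension by routing each individual to the right incentive. We determine how far this idea goes. For arbitrary causal graphs and costs, one public score can simulate a smooth family of personalized scores, even though the features used for routing are manipulable. With one noiseless proxy, quadratic cost and budget $b$, the optimal loss of improvement is $\Theta(b)$ whenever the best direction of effort varies with the hidden type. With $n$ Gaussian features and confounded effects, there is a phase transition at $b\approx1/n$, which we locate up to a factor $2^{O(\log^*n)}$. Below it, a public score achieves almost all of the first-best improvement. Above it, no mechanism can exploit more than the symmetric part of the effect matrix, and the ordinary observational predictor is asymptotically improvement-optimal.

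## 1 Introduction

A published scoring rule tells people where to put their effort. If the outcome has additive noise, one message suits everybody: scoring by the outcome's structural equation makes each individual maximize their own outcome. Without additivity, the best use of effort depends on hidden traits. A counselor could advise each person separately, but an institution posts a single rule and sees features only after they have been manipulated.

Yan, Gupta and Lipton (2023, Proposition 9) observed that proxies can help. In their example, $Y=UX_1$ for a hidden sign $U$, and the proxy $X_2=Y$ reveals that sign. Rewarding $X_1$ or $-X_1$ according to the sign of $X_2$ makes everyone improve as much as possible. This example has one cause and two types, and the types are too far apart to imitate each other. We ask what happens in general:

> How much of the improvement available through personalized incentives can a single public score deliver?

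### 1.1 Paper Contributions

We first construct a public mechanism that simulates personalized ones under any graph and cost (Section 4). It infers the individual's type in stages, and lying at any one stage is rarely worthwhile. We then show that the resulting rate is optimal, already with two causes and one proxy (Section 5).

Our main result concerns many hidden traits (Section 6). In high dimension, best responses to any mechanism, however discontinuous, are nearly orthogonal to rotational fields. Together with the construction, this gives the limiting value of the best mechanism on both sides of a phase transition.

| | Theorem 1 | Theorem 2 | Theorem 4 |
|---|---|---|---|
| SCM | Any | One noiseless proxy | Gaussian, effect matrix $A$ |
| Cost | Any, with reach $r$ | Quadratic | Quadratic |
| Result | Regret $O(kr^2)$ for $k$-dimensional types, up to a logarithm | Gap $0$ or $\Theta(b)$ | Share of first-best falls from $1$ to $\Vert A_{\rm sym}\Vert_F/\Vert A\Vert_F$ |

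## 2 Related Works

### 2.1 Incentivizing Improvement

Kleinberg and Raghavan (2020) characterize the effort profiles that can be incentivized for one agent, and Alon et al. (2020) study finitely many agents who share a mechanism. Miller, Milli and Hardt (2020) show that designing good incentives requires causal inference. Our impossibility results hold even when the structural causal model (SCM) is known.

In Shavit, Edelman and Axelrod (2020) and Xie and Zhang (2024), everyone shares one outcome function. Góis et al. (2026) study the risk and welfare of causal classifiers under hidden confounding. Trachtenberg and Rosenfeld (2025) describe geometric limits of nonlinear strategic classifiers. Our benchmark is in the spirit of individual causal recourse (Karimi, Schölkopf and Valera, 2021). We know of no earlier rate or threshold for the gap between this benchmark and the best unrestricted score.

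### 2.2 Integrability

If a quadratic cost is subtracted from the score, best responses form a gradient field (Rochet, 1987). Under a hard budget only the ranking of feature vectors matters, and the relevant theory is that of consumer demand. There, non-integrability is witnessed by Ville cycles (Hurwicz and Richter, 1979). Jerison and Jerison (1992) relate such cycles to the distance from rational demand, and De Pascale and Pegon (2025) study exact ordinal potentials. Our lower bound in Theorem 2 discretizes a Ville cycle. The high-dimensional bound needs a different argument.

Two of our tools adapt known ideas. The random cones in Algorithm 1 are a variant of random-shift clustering (Miller, Peng and Xu, 2013). The recursion behind the iterated logarithm is modeled on deterministic coin tossing (Cole and Vishkin, 1986).

## 3 Causal Strategic Prediction with Heterogeneous Effects

**Setup.** We use the model of Yan, Gupta and Lipton. An individual has realized exogenous variables and natural features $x\in\mathbb R^n$. They add a vector $a$ of soft interventions to the structural equations of the features, subject to a cost of at most $b$. This produces features $\tilde x$ and an outcome $\tilde y$. The attainable values of $\tilde x$ form a compact *reachable set* $\mathcal R$. *Quadratic cost* means $|a|^2$, where $|\cdot|$ is the Euclidean norm.

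A mechanism is an upper semicontinuous function $f:\mathbb R^n\to\mathbb R$, and each individual maximizes $f$ over $\mathcal R$. Ties are broken lexicographically in the features. Thus everyone picks the top of their reachable set in one common total order $\preceq$.

Our negative results use only this last fact and the measurability of responses. They therefore also cover every score with almost surely unique best responses. Our positive results hold under any tie-breaking. Some convention is needed, because a constant score would be optimal if indifferent individuals maximized their own outcome.

**Objectives.** The improvement of $f$, the first-best improvement and the gap are
$$I(f)=\mathbb E[\tilde Y-Y],\qquad I^*=\mathbb E\big[\max_a(\tilde Y-Y)\big],\qquad \Delta(b)=I^*-\sup_f I(f).$$

**Example 1 (one proxy).** The features are causes $Z\in\mathbb R^d$ and a proxy $P$. The graph is $Z\to Y\to P$, with $Y=g(Z,U)$, scalar noise $U$, and $P=Y$. An action $(a_Z,a_P)$ gives
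$$\tilde z=z+a_Z,\qquad \tilde y=g(\tilde z,u),\qquad \tilde p=\tilde y+a_P.$$
For instance, let $g=uz_1+(1-u)z_2$ with $(z_1,z_2,u)$ uniform on $[2,3]\times[0,1]^2$. Here $u$ might measure how much a student gains from theory relative to practice.

**Example 2 (confounded effects).** A hidden, immutable $U\sim N(0,I_n)$ determines both the natural features and their effects: $X=U$ and $Y=\langle AU,X\rangle$. An action gives
$$\tilde x=x+a,\qquad \tilde y-y=\langle Ax,a\rangle.$$
In the *marker model*, $x=(z,p)$ with $z,p\in\mathbb R^{n/2}$, and $A(z,p)=(p,0)$. Each skill $z_i$ has a hidden return, which is measured by a manipulable aptitude test $p_i$.

In both examples the natural features determine the individual's best action, so personalized scores attain $I^*$.

Below, $C$ denotes an absolute constant unless stated otherwise, $\log_+=\max(\log,0)$, and $\log^*$ is the iterated logarithm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

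## 4 A Public Mechanism under General Graphs and Costs

Suppose the institution would like an individual with natural features $x$ to face the score $\varphi(\cdot,u)$, where $u=\hat u(x)\in\mathbb R^k$ is their *type*. We make three assumptions.

1. The map $\hat u:\mathbb R^n\to\mathbb R^k$ is $1$-Lipschitz.
2. The function $\varphi$ is continuous, and $\varphi(\cdot,w)-\varphi(\cdot,w')$ is $L|w-w'|$-Lipschitz for all $w,w'$.
3. Each reachable set lies in the ball $B(x,r)$.

Let $x^*$ maximize $\varphi(\cdot,u)$ on $\mathcal R$, and define the individual's *regret* by $\ell(y)=\varphi(x^*,u)-\varphi(y,u)$. Let $\gamma\ge0$, which may depend on the individual, satisfy
$$\ell(y)\ge\gamma|y-x^*|^2/r\qquad(y\in\mathcal R).\tag{1}$$
The choice $\gamma=0$ is always allowed. Finally, fix $\theta\ge r$ with $\theta^2\ge\mathbb E|u|^2$.

The obvious score $\varphi(y,\hat u(y))$ fails because it rewards individuals for changing their apparent type. We instead give a sequence of grades. Each grade uses the current guess of the type, puts a small weight on the apparent type, and yields a better guess.

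> **Algorithm 1: Successive Refinement**
>
> 1. Set $\theta_j=2^{-j}\theta$. Let $m$ be the least $j\ge0$ with $\theta_j<2r$.
> 2. For $j<m$, define
> $$\mathrm{Cone}_j(w_*,t_*)=\{(w,t)\in\mathbb R^k\times\mathbb R:\ t\le t_*-L\theta_j|w-w_*|\}.$$
> 3. Draw and publish independent homogeneous Poisson processes $\Pi_j$ on $\mathbb R^k\times\mathbb R$. Choose the intensity so that the part of $\mathrm{Cone}_j$ within height $L\theta_j^2$ of its apex holds one point on average.
> 4. To score $y$, set $w_0=0$. For $j=0,\dots,m-1$, let $(w_{j+1},t_j)$ be the highest point of $\Pi_j$ in $\mathrm{Cone}_j\big(\hat u(y),\varphi(y,w_j)\big)$.
> 5. Rank feature vectors lexicographically by $\big(t_0,\dots,t_{m-1},\varphi(y,w_m)\big)$.

**Theorem 1.** *Almost surely, the ranking of Algorithm 1 is represented by a mechanism. Averaged over the population and the published draw,*
$$\mathbb E\,\ell(\tilde X)\le CkLr^2\left(1+\mathbb E\log_+\frac{\theta}{\max(r,\gamma/L)}\right).$$
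*In particular, some deterministic mechanism satisfies this bound.*

**Proof Sketch.** At stage $j$ the guess is within about $\theta_j$ of the true type. The grade is then so well aligned with the personal score that, for constant $\gamma$ and $L$, leaving $x^*$ lifts the cone by only $O(\theta_j^2r)$. This changes the grade with probability $O(kr)$, and the regret in that event is $O(\theta_j^2r)$. The losses form a geometric series. Appendix A has the proof. ∎

The algorithm uses nothing about the costs beyond the radius $r$.

## 5 The Optimal Gap with One Proxy

Consider Example 1 with quadratic cost. Assume that $(Z,U)$ has a density on a compact box $\Omega$, bounded below by a positive constant. Assume also that $g$ is $C^3$ on an open box containing $\Omega$, with $\partial_ug\ne0$ and $\nabla_zg\ne0$ there. The best direction of effort is $v=\nabla_zg/|\nabla_zg|$.

**Theorem 2.**

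1. *If $v$ does not depend on $u$, then for any fixed type $u_0$ the score $g(z,u_0)$ attains $I^*$ for all small $b$.*
2. *If $\partial_uv\ne0$ somewhere in $\Omega$, then $\Delta(b)=\Theta(b)$ as $b\to0$.*

For analytic $g$ these cases are exhaustive. The student model in Example 1 falls under the second. There no mechanism is first-best for small $b$, although the proxy reveals every natural type exactly. Since $I^*=\Theta(\sqrt b)$, the optimal loss is a $\Theta(\sqrt b)$ share of the first-best.

**Proof Sketch.** The upper bound is Theorem 1 with $k=1$. For the lower bound, we find a cycle of $O(1/\sqrt b)$ individuals, each of whom can afford the features intended for the previous one. No ranking makes all of them comply. Translating the cycle shows that an $\Omega(\sqrt b)$ fraction of the population deviates, and each of these individuals loses $\Omega(\sqrt b)$. See Appendix B. ∎

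## 6 A Phase Transition under Hidden Confounding

We turn to Example 2 with quadratic cost. Write $A=A_{\rm sym}+S$, with $A_{\rm sym}$ symmetric and $S$ antisymmetric. The field $A_{\rm sym}x$ is a gradient, so a quadratic score can point individuals along it. The field $Sx$ generates a rotation. Theorem 1 shows that individuals with small budgets can be made to follow this field too. The next theorem shows how quickly that ability disappears.

Let $\kappa_n=C^{1+\log^*n}$ for a sufficiently large absolute constant $C$.

**Theorem 3.** *Let $X\sim N(0,I_n)$, and let the reachable set of $x$ be $B(x,\sqrt b)$ with $0<b\le n$. For every mechanism and every antisymmetric $S$ with $\|S\|\le1$, the best response $a(\cdot)$ satisfies*
$$\mathbb E\,|\langle a(X),SX\rangle|\le(\kappa_n\,nb)^{1/3}.$$

By comparison, personalized scores achieve about $(nb)^{1/2}$ when $S$ is orthogonal.

**Proof Sketch.** Suppose the response of $x$ is aligned with $Sx$. Then a slightly rotated individual $Ox$ can reach the choice of $x$ with budget to spare. We turn this into a family of Lipschitz functions, few of which are nonzero at any point, such that none is nonzero at both $x$ and $Ox$. But under the Gaussian measure, a rotation by angle $\varepsilon$ changes a $1$-Lipschitz function by only $O(\sqrt\varepsilon)$ in $L^2$, although it can move typical points by $\varepsilon\sqrt n$. Hence such $x$ are rare. See Appendix C. ∎

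**Theorem 4.** *In Example 2 with quadratic cost, let $\|A\|\le1$, $\|A\|_F^2\ge\alpha n$ and $0<b\le n$. Put $\rho=\sup_fI(f)/I^*$, and let $f_0(x)=x^\top Ax=\mathbb E[Y\mid X=x]$. For a constant $C_\alpha$ depending only on $\alpha>0$:*

1. *$\rho\ge1-C_\alpha\sqrt{nb}$.*
2. *Both $\rho$ and $I(f_0)/I^*$ differ from $\|A_{\rm sym}\|_F/\|A\|_F$ by at most*
$$C_\alpha\big(\kappa_n^{1/3}(nb)^{-1/6}+\sqrt{b/n}\big).$$

The proof is in Appendix D. As $n\to\infty$, the theorem gives
$$\rho=\begin{cases}1-o(1),& b\ll1/n,\\ \|A_{\rm sym}\|_F/\|A\|_F+o(1),&\kappa_n^2/n\ll b\ll n.\end{cases}$$
In the marker model, $\rho$ falls from $1$ to $1/\sqrt2$. If $A$ is antisymmetric and orthogonal, it falls from $1$ to $0$.

In the latter case, taking $nb$ to be a large constant times $\kappa_n^2$ gives $\Delta(b)=\Omega(nb/\kappa_n)$. So the factor $k$ in Theorem 1 is optimal up to $2^{O(\log^*k)}$.

## 7 Discussion

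**Proxies as routers.** A proxy can direct individuals to different incentives even when it is cheap to manipulate and the types form a continuum. Exact optimality is lost, but the loss is of second order in the distance that individuals can move.

**Limits of causal knowledge.** At the threshold $b\approx1/n$, an evenly spread budget moves each feature by only $1/n$ standard deviations. With many confounded effects, the second regime of Theorem 4 therefore starts very early. In it, an institution that knows the whole SCM can do no better, to leading order, than one that regresses $Y$ on $X$ in the natural distribution.

## 8 Future Work

We have not determined whether the factor $\kappa_n$ is needed, or whether the exponent $1/3$ in Theorem 3 is optimal. Our negative results assume quadratic cost, and the phase transition also assumes isotropic Gaussian features. With a noisy proxy, Theorem 1 still applies, but personalized scores need not be first-best. Finally, Algorithm 1 targets improvement alone and relies on individuals responding to very small differences in score. Accounting for risk and for approximate best responses remains open.

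## Appendix A: Deferred Material on Algorithm 1

**Lemma 5.** *Fix an apex $(w_*,t_*)$ and $\delta\ge0$. The highest point $(w,t)$ of $\Pi_j$ in $\mathrm{Cone}_j(w_*,t_*)$ satisfies $|w-w_*|\le\theta_jE^{1/(k+1)}$, where $E$ is a standard exponential variable. Raising the apex by $\delta$ changes the highest point with probability at most $2k\delta/(L\theta_j^2)$.*

*Proof.* The expected number of points within height $h$ of the apex is $(h/(L\theta_j^2))^{k+1}$. Hence the highest point has depth $H=L\theta_j^2E^{1/(k+1)}$. Given $H$, the location $w$ is uniform in $B(w_*,H/(L\theta_j))$. This proves the first claim.

Now apply this description to the raised cone. Its highest point lies in the original cone with probability
$$\mathbb E(1-\delta/H)_+^k\ge1-k\delta\,\mathbb E[1/H].$$
Finally, $\mathbb E\,E^{-1/(k+1)}=\Gamma(k/(k+1))\le\Gamma(1/2)<2$. ∎

### Proof of Theorem 1

**The ranking is a mechanism.** Almost surely each $\Pi_j$ is locally finite, has distinct heights, and meets every cone with a rational apex. Then every cone has a unique highest point, and $t_j$ determines $w_{j+1}$.

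The grade vector $\tau(y)=(t_0,\dots,t_{m-1})$ takes countably many values $\tau_1,\tau_2,\dots$. If $\tau(y)=\tau_i$, set
$$f(y)=\sum_{i':\,\tau_{i'}<_{\rm lex}\tau_i}2^{-i'}+\frac{2^{-i}}{1+e^{-\varphi(y,w_m)}}.$$
This function represents the ranking.

If apexes range over a bounded set, their cones contain a common cone, so their highest points lie in a bounded set. By induction on $j$, the map $\tau$ takes finitely many values on bounded sets. To check upper semicontinuity, it therefore suffices to consider $y_i\to y$ with $\tau(y_i)$ constant.

The inequality defining a cone is closed, so the first point selected for the $y_i$ lies in the first cone of $y$. Thus $t_0(y)\ge t_0(y_i)$. In case of equality the guesses $w_1$ agree, and we repeat the argument at the next stage. If all grades agree, we use the continuity of $\varphi$. In every case $f(y)\ge\limsup f(y_i)$.

**Regret of one individual.** Fix an individual, and let $w_j$ be the guesses computed for $x^*$. Put
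$$e_j=|w_j-u|,\qquad\lambda_j=L(e_j+\theta_j),\qquad D_j=\min(2r,\ r\lambda_j/\gamma).$$
These quantities, and the stage-$j$ cone of $x^*$, depend only on $\Pi_0,\dots,\Pi_{j-1}$. Let $B_j$ be the event that raising this cone by $\lambda_jD_j$ changes its highest point. We claim that every $y\in\mathcal R$ with $f(y)\ge f(x^*)$ satisfies
$$\ell(y)\le2rLe_m+\sum_{j<m}\lambda_jD_j\mathbf 1_{B_j}.\tag{2}$$

Assumption 2 gives
$$\varphi(y,w_j)-\varphi(x^*,w_j)\le Le_j|y-x^*|-\ell(y).\tag{3}$$
If $\tau(y)=\tau(x^*)$, the left side is nonnegative for $j=m$, and (2) follows.

Otherwise, let $j$ be the first stage at which the grades differ. Both points have the same guess $w_j$, and $t_j(y)>t_j(x^*)$. By (3) and Assumption 1, the cone of $y$ lies inside the cone of $x^*$ raised by
$$\delta=\lambda_j|y-x^*|-\ell(y).$$
Hence $\delta>0$, which by (1) forces $|y-x^*|\le D_j$. So both $\ell(y)$ and $\delta$ are at most $\lambda_jD_j$, and $B_j$ occurs. This proves (2).

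**Summation.** By Lemma 5, term $j$ of the sum in (2) has expectation at most
$$2k\,\mathbb E[\lambda_j^2D_j^2]/(L\theta_j^2).$$
For $j=0$ this is at most $8kLr^2(|u|+\theta)^2/\theta^2$, whose population average is at most $32kLr^2$.

For $1\le j\le m$ we have $|\hat u(x^*)-u|\le r\le\theta_j$. Lemma 5 then gives $e_j\le\theta_j(1+2E^{1/(k+1)})$, so $\mathbb E\lambda_j^4\le C(L\theta_j)^4$. The terms with $j\ge1$ therefore total at most
$$CkLr^2\sum_{1\le j<m}\min\{1,(L\theta_j/\gamma)^2\}\le CkLr^2\min\{m,\ 2+2\log_+(L\theta/\gamma)\}.$$
Moreover $m\le\log_2(\theta/r)$. The average of $e_m$ is at most $C\theta_m\le2Cr$, also when $m=0$. Averaging (2) over the population proves the bound, and Fubini's theorem supplies a draw that satisfies it. ∎

## Appendix B: Deferred Material from Section 5

We prove Theorem 2. Let $r=\sqrt b$ be small. In this appendix the constants $c,M>0$ may depend on $g$ and the population. Multiply $g$ by a smooth cutoff equal to $1$ near $\Omega$, so that it is globally defined with bounded second derivatives.

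**The individual optimum.** Let $F(a)=g(z+a_Z,u)$. Since $\nabla F\ne0$, any maximizer of $F$ on $|a|\le r$ satisfies
$$a^*=r\big(v(z+a_Z^*,u),0\big).\tag{4}$$
Conversely, let $a^*$ solve (4). Every $|a|\le r$ has $\langle a^*,a-a^*\rangle\le-|a-a^*|^2/2$. Taylor's theorem gives
$$F(a^*)-F(a)\ge\Big(\frac{|\nabla F(a^*)|}{2r}-M\Big)|a-a^*|^2\ge\frac cr|a-a^*|^2.\tag{5}$$
So (4) characterizes the unique maximizer. If $v$ does not depend on $u$, neither does (4). This proves part 1.

**Upper bound.** Since $\partial_ug\neq0$, the map $(z,u)\mapsto(z,g(z,u))$ is a diffeomorphism near $\Omega$. Hence $u$ is a Lipschitz function of the natural features. Extend it to a Lipschitz function $\hat u$ on $\mathbb R^{d+1}$, and rescale types so that the Lipschitz constant is $1$.

Take $\varphi((z,p),w)=g(z,w)$, so that regret equals lost improvement. The maps $a\mapsto\tilde x$ are uniformly bi-Lipschitz. Thus reachable sets have radius $O(r)$, and (5) yields (1) with $\gamma$ bounded below. Theorem 1 gives $\Delta(b)=O(b)$.

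**A closed curve of improvement.** Choose an interior point $(z_0,u_0)$ of $\Omega$ at which $e=\partial_uv\ne0$, and let $v_0=v(z_0,u_0)$. Since $e\perp v_0$, there is a $C^2$ curve $\zeta$ in a level set of $g(\cdot,u_0)$ with $\zeta(0)=z_0$ and $\zeta'(0)=e$.

The function $\langle v(\zeta(\sigma),u),\zeta'(\sigma)\rangle$ vanishes when $u=u_0$, and its $u$-derivative at $(0,u_0)$ is $|e|^2$. Near that point it therefore has the sign of $u-u_0$. For a small fixed $\varepsilon>0$, define the loop
$$z(t)=\zeta(\varepsilon\sin t)-\delta\sin(2t)\,v_0,\qquad u(t)=u_0+\varepsilon\cos t,$$
and let $H_\delta(t)=\langle v(z(t),u(t)),z'(t)\rangle$.

The function $H_0$ is positive except at $t=\pm\pi/2$, where it vanishes. At those two points $\partial_\delta H_\delta=2\langle v,v_0\rangle>0$. By compactness, $H_\delta>0$ everywhere for some small $\delta>0$, which we fix. Then there are $\mu>0$ and a ball $B\subset\mathbb R^{d+1}$ such that every translate of the loop by a vector in $B$ lies in $\Omega$ and satisfies $\langle v,z'\rangle\ge\mu$.

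**Lower bound.** Call the individual $(z,u)$ *compliant* if their action satisfies $|a-r(v(z,u),0)|\le\eta r$, where $\eta>0$ is a small constant. On a translated loop, place $N=\lceil2\pi/(\eta r)\rceil$ individuals at parameter spacing $h=2\pi/N\le\eta r$.

Suppose that $(z,u)$ is compliant, with action $a$, and that $(z^+,u^+)$ comes next. The latter reaches the same features with the action $a-\xi$, where
$$\xi=\big(z^+-z,\ g(\tilde z,u^+)-g(\tilde z,u)\big).$$
We have $|\xi|\le Mh$ and $\langle\xi,(v,0)\rangle\ge\mu h-Mh^2$. For $r\le1$ it follows that
$$|a-\xi|^2-|a|^2\le-rh\big(2\mu-(4M+M^2)\eta\big),$$
which is negative once $\eta$ is small. So the next individual can reach these features at strictly lower cost, and chooses features that rank at least as high.

If all $N$ individuals were compliant, they would all choose the same features. The action leading to given features is unique, so cost would strictly decrease around the whole cycle. This is impossible.

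Hence almost every translate contains a non-compliant individual. Integrating over $B$ shows that the non-compliant set has volume at least $\mathrm{vol}(B)/N\ge cr$. A non-compliant action has $\langle a,(v,0)\rangle\le r-\eta^2r/2$, so it loses at least $c\eta^2r-Mr^2$ of improvement. Nobody exceeds their own optimum, and therefore $\Delta(b)=\Omega(r^2)$. ∎

## Appendix C: Deferred Material on Theorem 3

### C.1 Main Lemmas

**Lemma 6.** *Let $S$ be antisymmetric with $\|S\|\le1$, let $\varepsilon>0$, and put $O=e^{\varepsilon S}$. For $X\sim N(0,I_n)$ and Lipschitz $V:\mathbb R^n\to\mathbb R$,*
$$\mathbb E\big(V(OX)-V(X)\big)^2\le2\varepsilon\,\mathbb E|\nabla V(X)|^2.$$

*Proof.* We use two standard facts about the orthogonal Hermite expansion $V=\sum_dV_d$ (Janson, 1997). First, $\mathbb E|\nabla V|^2=\sum_dd\|V_d\|_2^2$. Second, the degree-$d$ space is isometric to the symmetric $d$-tensors, on which composition with $O$ acts as $(O^\top)^{\otimes d}$.

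Since $\|O-I\|\le\varepsilon$, telescoping gives $\|V_d\circ O-V_d\|_2\le\min(2,d\varepsilon)\|V_d\|_2$. Now square, use $\min(2,d\varepsilon)^2\le2d\varepsilon$, and sum over $d$. ∎

A *profile* of length $N$ is a nondecreasing map $G:\{0,\dots,N\}\to[0,1]$ with $G(0)=0$ and $G(N)=1$. Profiles carry the sup metric. The *depth* of $j\in\{1,\dots,N\}$ is
$$d_j(G)=\min\{G(j),\,1-G(j-1)\}.$$
We write $\mathrm{clip}$ for truncation to $[0,1]$. The next lemma selects a few indices of positive depth in a Lipschitz way.

**Lemma 7.** *For each $N$ there are $M,\Lambda\in[4,C^{1+\log^*N}]$ and a finite family of nonnegative $\Lambda$-Lipschitz functions $\psi_\beta$ on profiles of length $N$, each with a tag $j(\beta)\in\{1,\dots,N\}$, such that for every $G$:*

1. *at most $M$ of the values $\psi_\beta(G)$ are nonzero, and at least one is $\ge1$;*
2. *$\psi_\beta(G)>0$ implies $d_{j(\beta)}(G)>0$.*

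*Proof.* For $N\le4$, take $\psi_j=2d_j$ with tag $j$, and $M=\Lambda=4$. The first $j$ with $G(j)\ge1/2$ has $\psi_j\ge1$.

We show that a family for length $H+1$ with constants $(M,\Lambda)$ yields one for every length $N\le2^H$ with constants $(3M,6\Lambda)$. This suffices, because the map $N\mapsto\lceil\log_2N\rceil+1$ reaches a value at most $4$ in $O(\log^*N)$ steps. We may assume $N=2^H$: pad shorter profiles with ones and discard the functions with larger tags, which vanish by property 2.

For $0\le i\le H$, *generation $i$* consists of the dyadic intervals $J=(j_0,j_1]\subset(0,N]$ of length $2^{H-i}$. Define the margin
$$m_J=\big(\min\{\tfrac12-G(j_0),\ G(j_1)-\tfrac12\}\big)_+.$$
At most one interval in each generation has positive margin. Let $m_i$ be the largest margin in generation $i$, and set $m_{H+1}=0$. Then $\frac12=m_0\ge m_1\ge\dots\ge m_{H+1}$. Hence
$$G'(i)=\mathrm{clip}(2-6m_i)$$
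is a profile of length $H+1$, and it depends $6$-Lipschitzly on $G$.

Take any $\psi_\beta$ from the given family and any $J$ of generation $j(\beta)-1$. For each $j\in\{1,\dots,N\}$ that is an endpoint or the midpoint of $J$, include the function
$$\min\{\psi_\beta(G'),\ 6m_J,\ 6d_j(G)\}\qquad\text{with tag }j.$$
These functions are $6\Lambda$-Lipschitz and satisfy property 2. At most $3M$ of them are nonzero at any $G$.

It remains to find one that is at least $1$. Choose $\beta$ with $\psi_\beta(G')\ge1$, and put $i=j(\beta)$. Since $d_i(G')>0$, we have $m_{i-1}>1/6$ and $m_i<1/3$. Let $J=(j_0,j_1]$ attain $m_{i-1}$. It suffices to find an endpoint or midpoint of $J$ with depth above $1/6$.

If $J$ has length one, then $d_{j_1}(G)>1/2$. Otherwise, suppose that $G$ avoids $(1/6,5/6)$ at both endpoints and at the midpoint. Then $G(j_0)\le1/6$ and $G(j_1)\ge5/6$, so one half of $J$ has margin at least $1/3$. This contradicts $m_i<1/3$. Hence one of the three points has $G(j)\in(1/6,5/6)$. For this point $j\ge1$ and $d_j(G)>1/6$. ∎

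### C.2 Proof of Theorem 3

If $nb\le1$, the Cauchy–Schwarz bound $\sqrt{nb}$ suffices. So assume $nb>1$, and let $r=\sqrt b\le\sqrt n$. Fix $q\ge1$ and define
$$\mathcal E=\{x:\ |x|\le2\sqrt n,\ \langle a(x),Sx\rangle\ge q\},$$
$$\varepsilon=\frac q{6n},\qquad s=\frac{q^2}{36nr},\qquad O=e^{\varepsilon S}.$$

**The rotated individual has slack.** Let $x\in\mathcal E$, $a=a(x)$ and $\tilde x=x+a$. Since $\|O-I\|\le\varepsilon$ and $\|O-I-\varepsilon S\|\le\varepsilon^2/2$,
$$|\tilde x-Ox|^2\le|a|^2-2\varepsilon q+\varepsilon^2(r|x|+|x|^2)\le|a|^2-2\varepsilon q+6n\varepsilon^2=|a|^2-6rs.$$
As $|a|\le r$, this gives
$$|\tilde x-Ox|\le|a|-3s.\tag{6}$$

**Discretizing the ranking.** Partition $B(0,3\sqrt n)$ into nonempty cells $P_1,\dots,P_N$ with $P_j\subset B(p_j,s)$. The volume bound for nets allows
$$N\le(1+6\sqrt n/s)^n\le(217n^2)^n.$$
Thus $\log^*N\le\log^*n+O(1)$, uniformly in $q$ and $b$.

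The sets $\{y:y\preceq y'\text{ for some }y'\in P_j\}$ are down-sets of a total order, so they are nested. Number the cells so that these sets increase with $j$. For every $y\in\mathbb R^n$, define a profile by $G_y(0)=0$, $G_y(N)=1$ and
$$G_y(t)=\mathrm{clip}\Big(\frac{\min_{j>t}|y-p_j|-r+2s}{s}\Big)\qquad(0<t<N).$$
The map $y\mapsto G_y$ is $1/s$-Lipschitz.

Let $x\in\mathcal E$, and let $P_i$ be the cell containing $\tilde x$. For $j>i$, the cell $P_j$ contains a point that ranks strictly above $\tilde x$. That point is out of reach of $x$, so $|x-p_j|>r-s$. Hence $G_x(t)=1$ for all $t\ge i$.

On the other hand, (6) gives
$$|Ox-p_i|\le|a|-2s\le\min\{r-2s,\ |x-p_i|-s\}.\tag{7}$$
Hence $G_{Ox}(t)=0$ for all $t<i$. So $i$ is the only index that can have positive depth in both $G_x$ and $G_{Ox}$.

**Separating $x$ from $Ox$.** Take the family from Lemma 7, and let $\chi(t)=2(1-|t|)_+$. For each $\beta$ and each $l\in\mathbb Z$, put
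$$V_{\beta,l}(y)=\min\Big\{\psi_\beta(G_y),\ \chi\Big(\frac{2|y-p_{j(\beta)}|}{s}-l\Big)\Big\}.$$
Each of these functions is $\Lambda/s$-Lipschitz. At every $y$, at most $2M$ of them are nonzero, and at least one is $\ge1$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so
$$\sum_{\beta,l}|\nabla V_{\beta,l}|^2\le2M\Lambda^2/s^2\quad\text{almost everywhere.}$$

For $x\in\mathcal E$, no $V_{\beta,l}$ is nonzero at both $x$ and $Ox$. Indeed, its tag would have to be $i$, and then by (7) the two arguments of $\chi$ would differ by at least $2$. Therefore
$$\sum_{\beta,l}\big(V_{\beta,l}(Ox)-V_{\beta,l}(x)\big)^2\ge2\qquad(x\in\mathcal E).$$
Summing Lemma 6 over $(\beta,l)$ gives
$$\mathbb P(X\in\mathcal E)\le\frac{2M\Lambda^2\varepsilon}{s^2}=\frac{432M\Lambda^2\,nb}{q^3}\le\frac{q_0^3}{q^3},$$
where $q_0=(C^{1+\log^*n}\,nb)^{1/3}\ge1$ does not depend on $q$.

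**Integration.** Integrating this tail bound for both $S$ and $-S$ yields
$$\mathbb E\big[|\langle a(X),SX\rangle|\,\mathbf 1_{|X|\le2\sqrt n}\big]\le3q_0.$$
Gaussian concentration gives $\mathbb P(|X|>2\sqrt n)\le e^{-n/2}$. By Cauchy–Schwarz, this event contributes at most $r\sqrt n\,e^{-n/4}\le ne^{-n/4}\le2$. The total is at most $5q_0$, and we absorb the factor $5$ into $\kappa_n$. ∎

## Appendix D: Proof of Theorem 4

Let $r=\sqrt b$, so that $I^*=r\,\mathbb E|AX|$. For any matrix $B$ with $\|B\|\le1$, the Gaussian Poincaré inequality gives $\operatorname{Var}|BX|\le1$. Hence
$$\|B\|_F-1\le\mathbb E|BX|\le\|B\|_F.\tag{8}$$
Also, $|AX|^2/\|A\|_F^2$ is a convex combination of $\chi^2_1$ variables. Applying Jensen's inequality to the concave function $\sqrt t$ and the convex function $\log_+(1/t)$ gives
$$I^*\ge\sqrt{2\alpha nb/\pi},\qquad\mathbb E\log_+\big(2\sqrt n/|AX|\big)\le C_\alpha.\tag{9}$$

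**Part 1.** Apply Theorem 1 with $\hat u(x)=x$, $\varphi(y,w)=\langle Aw,y\rangle$, $k=n$, $L=1$ and $\theta=\sqrt n$. Regret equals lost improvement, and (1) holds with $\gamma=|Ax|/2$. By (9), $\Delta(b)\le C_\alpha nb$. Dividing by $I^*$ proves the claim.

**Part 2.** With $S=A-A_{\rm sym}$, we have $\|S\|,\|A_{\rm sym}\|\le1$ and
$$I(f)=\mathbb E\langle A_{\rm sym}X,a(X)\rangle+\mathbb E\langle SX,a(X)\rangle.$$
For every mechanism, the first term is at most $r\|A_{\rm sym}\|_F$. By Theorem 3, the second has absolute value at most $(\kappa_nnb)^{1/3}$.

Under $f_0$, the individual maximizes $2\langle A_{\rm sym}x,a\rangle+a^\top A_{\rm sym}a$. Comparing with the action of length $r$ along $A_{\rm sym}x$ gives $\langle A_{\rm sym}x,a(x)\rangle\ge r|A_{\rm sym}x|-b$. Together with (8), this yields
$$r\|A_{\rm sym}\|_F-r-b-(\kappa_nnb)^{1/3}\le I(f_0)\le\sup_fI(f)\le r\|A_{\rm sym}\|_F+(\kappa_nnb)^{1/3}.$$
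By (8), $I^*$ is within $r$ of $r\|A\|_F$. Dividing by $I^*$ and using (9), both ratios differ from $\|A_{\rm sym}\|_F/\|A\|_F$ by at most
$$C_\alpha\big(n^{-1/2}+\sqrt{b/n}+\kappa_n^{1/3}(nb)^{-1/6}\big).$$
Since $b\le n$, the first term is at most the last. ∎
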